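# LOCAL POLYNOMIAL PROJECTION AND THIN PLATE SPLINES ON ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Local polynomial projection and spline smoothing both have mixed model forms, each determined by an error sum of squares. We compare these sums of squares in finite samples and up to constant factors, assuming only that the design points are distinct and determine the polynomial part. On the line, a smoothing spline of any order is equivalent in this sense to some local polynomial projection. In the plane, the best local linear projection can miss the second-order thin plate spline by a factor of order $n/\log n$. Our main result is that adding squared differences of local linear slopes restores the equivalence on every planar design, with an absolute constant. The second-order thin plate penalty is then equivalent to a sum of $4n$ squared contrasts of at most six observations each, and six cannot be lowered to five. Twelve observations suffice in three dimensions. These are Whitney-type trace formulas for a Sobolev exponent that does not exceed the dimension. Similar representations follow for Matérn precision matrices with smoothness $1$ in the plane and $1/2$ in space.

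*Key words and phrases:* ANOVA decomposition, electrical network, finiteness principle, irregular design, mixed model, sparse precision matrix, Whitney extension.

## 1. Introduction

A spline is defined by a global penalty, yet it is widely understood to behave like a local smoother. Silverman (1984) and Nychka (1995) made this precise through equivalent kernels. Huang and Chan (2014) approached the connection from the other side. They showed that the local polynomial projection of Huang and Chen (2008) is the fit of a mixed model, compared its eigenvectors with those of splines, and named spatial smoothing as the next problem. These comparisons are asymptotic and need regular designs. Spatial data often come in clusters or along transects, and we ask what remains true for an arbitrary design.

We obtain two results for the second-order thin plate spline in the plane. First, its error sum of squares cannot always be matched by that of a local linear projection, however the windows are chosen. Second, it can always be matched, within an absolute constant, once differences between the fitted local slopes are included. The terms of the resulting formula involve at most six observations, and this number is the smallest possible.

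The closest earlier work is on the extension problem of Whitney (1934), which asks for the least roughness of a function taking given values. When roughness is the supremum of the second derivatives, it is determined up to constants by subsets of $3\cdot2^{d-1}$ points of $\mathbb R^d$ (Shvartsman (1987); Brudnyi and Shvartsman (2001)). For the $L^r$ norm of the second derivatives in the plane with $r>2$, formulas were found by Israel (2013) and Shvartsman (2014). The latter also compares slopes on pairs of triangles. Fefferman, Israel, and Luli (2014) treated every order of derivative when $r>d$, with terms that may involve auxiliary averages of many values. These theorems use the continuity of the gradient, which fails for thin plate splines, where $r=2\le d$. We know of no earlier formula with boundedly many observations per term that covers all designs in this case.

Sparse substitutes for spline and Matérn precision matrices also have a long history. Vecchia (1988) conditioned on a few neighbors, Sibson and Stone (1991) used local contrasts for preconditioning, and Lindgren, Rue, and Lindström (2011) introduced latent values on a mesh. Schäfer, Katzfuss, and Owhadi (2021) proved high accuracy with polylogarithmically many entries per point, under a homogeneity condition on the design. We obtain accuracy only up to a constant factor, but with $O(n)$ entries, no latent values, and no condition on the spacing of the points.

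Section 2 sets out the two sums of squares. In Section 3, Theorem 1 gives their equivalence on the line and Theorem 2 shows its failure in the plane. Section 4 contains the main result, Theorem 3, together with its consequences for mixed models and an extension to two Matérn fields in Theorem 4. Section 5 has concluding remarks. Proofs are in the Appendix.

## 2. Two Sums of Squares

Let $\mathbf y=(Y_1,\ldots,Y_n)^T$ be observed at $X_1,\ldots,X_n\in\mathbb R^d$. Let $\mathbf X$ be the $n\times q$ design matrix of the monomials of degree at most $p$. Our only condition on the design is the following.

**Condition (A).** The $X_i$ are distinct and $\mathbf X$ has rank $q$.

A *contrast* is a vector $c$ with $c^T\mathbf X=0$. We write $A\preceq B$ if $B-A$ is nonnegative definite. A *$k$-point form* is a sum, or integral, of matrices $cc^T$ in which each $c$ has at most $k$ nonzero entries. The $k$ points need not be close together.

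### 2.1. Local polynomial projection

A window is a diagonal $n\times n$ matrix $W$ with nonnegative entries. Given a measure $\nu$ on windows with $\int W\,d\nu=I$, the local polynomial projection of degree $p$ is

$$H=\int W\mathbf X(\mathbf X^TW\mathbf X)^{-}\mathbf X^TW\,d\nu. \tag{2.1}$$

The matrix $H_p^*$ of Huang and Chan (2014) has $W=\mathrm{diag}\{K_h(X_i-x)\}$ and $d\nu=dx$. Definition (2.1) also allows the size and shape of the windows to vary freely. The ANOVA error sum of squares is

$$\mathbf y^T(I-H)\mathbf y=\int RSS_W\,d\nu,\qquad RSS_W=\min_\beta(\mathbf y-\mathbf X\beta)^TW(\mathbf y-\mathbf X\beta).$$

Lemma 1 in the Appendix shows that $I-H$ is a $(q+1)$-point form, however large the windows are.

In the mixed model of Huang and Chan (2014, Theorem 3), an eigenvector of $H$ with eigenvalue $\mu<1$ carries a random effect of variance $\sigma^2\mu/(1-\mu)$. The corresponding coordinate of $\mathbf y$ has variance $\sigma^2/(1-\mu)$. Thus $(I-H)/\sigma^2$ is the precision matrix in the restricted likelihood.

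### 2.2. Smoothing splines

We consider two kinds of penalty:

$$J(F)=\int\{F^{(p+1)}\}^2\quad(d=1,\ p\ge0),\qquad J(F)=\int_{\mathbb R^d}|D^2F|^2\quad(d=2,3,\ p=1).$$

Here $|D^2F|$ is the Frobenius norm of the Hessian. The second is the thin plate penalty. Define the penalty matrix $\Omega$ and the smoother $S_\lambda$, $\lambda>0$, by

$$\mathbf y^T\Omega\mathbf y=\min\{J(F):F(X_i)=Y_i\text{ for all }i\},\qquad S_\lambda=(I+\lambda\Omega)^{-1}.$$

The error sum of squares of the spline is

$$\mathbf y^T(I-S_\lambda)\mathbf y=\min_{\mathbf f}\{|\mathbf y-\mathbf f|^2+\lambda\mathbf f^T\Omega\mathbf f\}, \tag{2.2}$$

and $(I-S_\lambda)/\sigma^2$ is again the precision matrix in the restricted likelihood.

Let the columns of $Z$ be an orthonormal basis of the contrasts. Let $G$ be the matrix of values at $X_i-X_j$ of the usual fundamental solution of $(-\Delta)^{p+1}$. Under Condition (A), $Z^TGZ$ is positive definite and

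$$\Omega=Z(Z^TGZ)^{-1}Z^T; \tag{2.3}$$

see Duchon (1977) and Wahba (1990, Chap. 2).

## 3. Local Polynomial Projection Versus Splines

### 3.1. Equivalence on the line

**Theorem 1.** *Let $d=1$ and $p\ge0$. There is a constant $C_p$ such that, for every design satisfying Condition* (A) *and every $\lambda>0$, some local polynomial projection $H$ of degree $p$ satisfies*

$$I-H\preceq I-S_\lambda\preceq C_p(I-H).$$

*Its windows contain at most $p+2$ points each.*

Every contrast therefore has the same variance, up to $C_p$, under the two mixed models. The theorem concerns sums of squares and does not say that $H$ and $S_\lambda$ have comparable traces. Degrees of freedom are taken up in Section 4.2.

The proof combines two known facts. One is the stability of the B-spline basis for arbitrary knots. The other is that a smoothing spline is an average of interpolating splines on subsets of the data.

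### 3.2. Five points are too few

In the plane, consider two interleaved transects,

$$X_j=\big(j,\,(-1)^j/n\big),\qquad j=1,\ldots,n. \tag{3.1}$$

**Theorem 2.** *Let $d=2$, $p=1$, and $n\ge5$, and let the design be* (3.1). *Let $B$ be $\Omega$, or $I-S_\lambda$ with $0<\lambda\le1$. If a five-point form $A$ satisfies $A\preceq B\preceq\Gamma A$, then*

$$\Gamma\ge c_0\,n/\log n,$$

*where $c_0>0$ is an absolute constant. In particular, this holds when $A$ is a multiple of $I-H$ for any local linear projection $H$.*

The obstacle is the slope across the transects. Any three consecutive points measure it, but so weakly that the spline pools these measurements over the whole design. Comparing two distant measurements takes six points. A single plane fitted to both triples also forces their slopes along the transects to agree, and so penalizes functions that the spline regards as smooth.

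## 4. Thin Plate Splines and Local Slopes

### 4.1. Six points are enough

Theorem 2 suggests comparing the local slopes directly. For a noncollinear triple $T$ of planar design points, let $\hat\beta_T\in\mathbb R^2$ be the slope of the linear fit on $T$. For a collinear triple, let $RSS_T$ be the residual sum of squares of the linear fit.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\in\{2,3\}$ and $p=1$, let the design satisfy Condition* (A), *and let $B$ be $\Omega$, or $I-S_\lambda$ with any $\lambda>0$.*

(a) *If $d=2$, there are nonnegative weights $\kappa_T$ and $\kappa_{TT'}$, not depending on $\mathbf y$, such that the form*

$$\mathbf y^TA\mathbf y=\sum_{T\ \mathrm{collinear}}\kappa_T\,RSS_T+\sum_{T,T'\ \mathrm{noncollinear}}\kappa_{TT'}\,|\hat\beta_T-\hat\beta_{T'}|^2 \tag{4.1}$$

*satisfies $A\preceq B\preceq CA$.*

(b) *There are contrasts $c_1,\ldots,c_N$ with $N\le4n$, each having at most six nonzero entries if $d=2$ and at most twelve if $d=3$, such that*

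$$\sum_{j=1}^N(c_j^T\mathbf y)^2\le\mathbf y^TB\mathbf y\le C\sum_{j=1}^N(c_j^T\mathbf y)^2\qquad\text{for all }\mathbf y.$$

By Theorem 2, part (b) is false in the plane with five in place of six, even if $N$ is unrestricted.

The proof constructs the weights. We first replace $J$ by the energy of an electrical network whose potentials are slope vectors. Some of these vectors are confined to hyperplanes, each determined by two observations. We then alternate two operations. The first eliminates the unconstrained vertices exactly. The second frees the constrained vertices, at the price of attaching new ones confined to affine subspaces of one dimension less. After $d-1$ rounds all potentials are known, and the energy is explicit.

The second operation is a least squares version of the induction on dimension that Shvartsman (2001) used for Lipschitz selections. The first is the classical star-mesh, or Kron, reduction (Dörfler and Bullo (2013)). It is available because the energy is quadratic, and it removes any need to evaluate the gradient at a point.

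### 4.2. Mixed models with sparse penalties

Take $B=\Omega$ in Theorem 3(b) and put $A=\sum_jc_jc_j^T$. In the plane, $A$ has at most $144n$ nonzero entries. The mixed model with this penalty has smoother $\tilde S_\lambda=(I+\lambda A)^{-1}$.

**Corollary 1.** *Under the conditions of Theorem 3, the following hold.*

(a) *For every $\lambda>0$,*

$$S_\lambda\preceq\tilde S_\lambda\preceq CS_\lambda,\qquad I-\tilde S_\lambda\preceq I-S_\lambda\preceq C(I-\tilde S_\lambda).$$

(b) *The eigenvalues of $(Z^TAZ)(Z^TGZ)$ lie in $[1/C,1]$.*

By (a), one sparse penalty reproduces the eigenvalues, degrees of freedom, and posterior variances of the thin plate smoother within a fixed factor, for all $\lambda$ at once. By (b), the same matrix is a preconditioner for thin plate interpolation with a condition number bounded over all designs and sample sizes.

### 4.3. Extension

A similar result holds for stationary fields with spectral density proportional to $(\tau^2+|\omega|^2)^{-2}$, $\tau>0$. This is the Matérn model with smoothness $1$ when $d=2$, and the exponential covariance when $d=3$.

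**Theorem 4.** *Let $d\in\{2,3\}$, and let $\Sigma$ be the covariance matrix of such a field at any $n$ distinct points. For every $\lambda\ge0$ there is a matrix $A=\sum_{j\le4n}c_jc_j^T$ with*

$$A\preceq(\Sigma+\lambda I)^{-1}\preceq CA,$$

*where each $c_j$ has at most six nonzero entries if $d=2$ and at most twelve if $d=3$. The constant $C$ is absolute.*

In particular, the constant does not depend on the range or the nugget. Since a planar design is also a design in $\mathbb R^3$, the exponential covariance in the plane is covered with twelve entries.

## 5. Concluding Remarks

Local residuals describe a smoothing spline, up to constants, on every design on the line. In the plane they must be supplemented by differences of local slopes, and for the second-order penalty nothing further is needed.

Several questions remain. We have not optimized the constants or studied the cost of computing the weights, which come from an elimination procedure and have no closed form. We do not know whether twelve is the smallest number in three dimensions. Penalties of order three or more in dimension $d\ge2$ are not covered. For them, derivatives of different orders scale differently, and the reduction to a single network with scalar weights does not apply.

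## Appendix

Below, $C$ denotes an absolute constant that may change from line to line, and $a\asymp b$ means $a\le Cb$ and $b\le Ca$. Cubes are closed and parallel to the axes. A cube $Q$ has side $\delta_Q$, and $tQ$ is the concentric cube of side $t\delta_Q$. We use four published facts, with $d\in\{2,3\}$.

**(F1)** If $D^2F$ is square integrable on $Q$ and $r\in\{7/4,2\}$, there is an affine function $\ell$ with

$$\sup_Q|F-\ell|\le C\delta_Q^2\Big(\delta_Q^{-d}\int_Q|D^2F|^r\Big)^{1/r}.$$

This follows from the Sobolev and Poincaré inequalities, since $r>d/2$.

**(F2)** A function $F\in H^2(Q)$ has an extension to $\mathbb R^d$ with $J\le C\int_Q|D^2F|^2$. If $\delta_Q\ge1$, it also has an extension whose $H^2$ norm is at most $C\|F\|_{H^2(Q)}$.

**(F3)** The maximal operator $Mu(x)=\sup_{Q\ni x}\delta_Q^{-d}\int_Q|u|$ is bounded on $L^{8/7}(\mathbb R^d)$. For (F2) and (F3), see Stein (1970).

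**(F4)** If $A=\sum_jc_jc_j^T$ is an $n\times n$ matrix, there are weights $s_j\ge0$, at most $4n$ of them nonzero, with $A/9\preceq\sum_js_jc_jc_j^T\preceq A$ (Batson, Spielman, and Srivastava (2012)).

### A.1. Two determinant identities

**Lemma 1.** *For every local polynomial projection, $I-H$ is a $(q+1)$-point form.*

*Proof.* Fix $W$. Let $\mathbf X_0$ consist of a maximal set of columns of $\mathbf X$ for which $W^{1/2}\mathbf X_0$ has independent columns. Then

$$RSS_W=\frac{\det\{(\mathbf X_0,\mathbf y)^TW(\mathbf X_0,\mathbf y)\}}{\det(\mathbf X_0^TW\mathbf X_0)}.$$

By the Cauchy–Binet formula, the numerator is a sum of squared minors of order at most $q+1$. Each minor is a linear form in at most $q+1$ of the $Y_i$. Now integrate over $W$. ∎

For a subset $U$ of the design that satisfies Condition (A), let $\Omega_U$ be its penalty matrix, padded with zeros to size $n\times n$. The next identity is a form of a known result on determinantal sampling (Mutný, Dereziński, and Krause (2020); Fanuel, Schreurs, and Suykens (2022)).

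**Lemma 2.** *Assume Condition* (A) *and let $\lambda_1,\ldots,\lambda_n\ge0$. There are probabilities $\pi_U$ on the subsets satisfying Condition* (A) *such that, for all $\mathbf y$,*

$$\min_F\Big[J(F)+\sum_i\frac{\{Y_i-F(X_i)\}^2}{\lambda_i}\Big]=\sum_U\pi_U\,\mathbf y^T\Omega_U\mathbf y. \tag{A.1}$$

*A term with $\lambda_i=0$ stands for the constraint $F(X_i)=Y_i$. In particular, $I-S_\lambda=\lambda\sum_U\pi_U\Omega_U$ when all $\lambda_i=\lambda$.*

*Proof.* Let $\Lambda=\mathrm{diag}(\lambda_i)$. By (2.3), the left side of (A.1) is the minimum of $|u|^2+|v|^2$ subject to $Z^T\mathbf y=(Z^TGZ)^{1/2}v+Z^T\Lambda^{1/2}u$. It therefore equals

$$\mathbf y^TZ\{Z^T(G+\Lambda)Z\}^{-1}Z^T\mathbf y.$$

For a symmetric $n\times n$ matrix $N$, put

$$D(N)=(-1)^q\det\begin{pmatrix}N&\mathbf X\\ \mathbf X^T&0\end{pmatrix}=\det(\mathbf X^T\mathbf X)\det(Z^TNZ).$$

Let $D_U(N)$ be the same bordered determinant for the subset $U$. It vanishes identically if $U$ violates Condition (A), and $D_U(G)>0$ otherwise. Expanding in the diagonal entries of $\Lambda$ gives

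$$D(N+\Lambda)=\sum_UD_U(N)\prod_{i\notin U}\lambda_i.$$

Set $N=G+t\mathbf y\mathbf y^T$. The constant terms show that the numbers $\pi_U=D_U(G)\prod_{i\notin U}\lambda_i/D(G+\Lambda)$ sum to one. By the matrix determinant lemma, the coefficients of $t$ give (A.1). ∎

### A.2. Proof of Theorem 1

Order the points and put $m=p+1$ and $\Delta_j=X_{j+m}-X_j$. Let $M_j$ be the B-spline with knots $X_j,\ldots,X_{j+m}$ and integral one. Let $b_j$ be $m!\,\Delta_j^{1/2}$ times the divided difference of $\mathbf y$ at these knots.

By Peano's formula, $F$ interpolates $\mathbf y$ up to a polynomial of degree $p$ exactly when $\int\Delta_j^{1/2}M_jF^{(m)}=b_j$ for all $j$. Hence $\mathbf y^T\Omega\mathbf y=b^TR^{-1}b$, where $R$ is the Gram matrix of the functions $\Delta_j^{1/2}M_j$. By de Boor's stability theorem, the eigenvalues of $R$ lie between positive constants that depend only on $m$ (DeVore and Lorentz (1993, Chap. 5)).

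Apply this to each $\Omega_U$ in Lemma 2. We obtain a finite sum $A=\sum cc^T$ with $A\preceq I-S_\lambda\preceq C_p'A$, in which each $c$ is a multiple of a divided difference on $p+2$ points.

Give $c$ the window $W=\mathrm{diag}(c_1^2,\ldots,c_n^2)$. On its support, the possible residual vectors $e$ are exactly those with $c^Te=c^T\mathbf y$. Minimizing $\sum_ic_i^2e_i^2$ gives $RSS_W=(c^T\mathbf y)^2/(p+2)$.

These windows sum to the diagonal of $A$, whose entries are at most one because $A\preceq I$. Complete the sum to $I$ with one-point windows, which have zero residual. Then $I-H=A/(p+2)$. ∎

### A.3. Proof of Theorem 2

The points (3.1) are at distance at least one from each other. Interpolating with disjoint bumps gives $\Omega\preceq CI$. Thus $I-S_\lambda$ is within an absolute factor of $\lambda\Omega$ when $\lambda\le1$, and it suffices to treat $B=\Omega$. The last assertion of the theorem will follow from Lemma 1 with $q=3$.

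Take $Y_j=(-1)^jj/n$. We show that $n\le C\,\mathbf y^T\Omega\mathbf y$, while $\mathbf y^TA\mathbf y\le C\log n$.

*Step 1: the spline penalty is large.* Let $F$ interpolate $\mathbf y$. For $2\le j\le n-1$, let $Q_j$ be the square of side 4 centered at $(j,0)$, and put $u_j^2=\int_{Q_j}|D^2F|^2$. Then $\sum_ju_j^2\le CJ(F)$. By (F1), there is an affine $\ell_j$ with $|F-\ell_j|\le Cu_j$ on $Q_j$. Let $\gamma_j$ be its vertical slope.

The second difference over $X_{j-1},X_j,X_{j+1}$ is $-4(-1)^jj/n$ for $F$ and $-4(-1)^j\gamma_j/n$ for $\ell_j$. Hence $|j-\gamma_j|\le Cnu_j$. Comparing $\ell_j$ and $\ell_{j+1}$ on $Q_j\cap Q_{j+1}$ gives $|\gamma_{j+1}-\gamma_j|\le C(u_j+u_{j+1})$, and so $|\gamma_j-\gamma_2|^2\le CnJ(F)$. Therefore

$$n^3\le C\sum_{j=2}^{n-1}(j-\gamma_2)^2\le Cn^2J(F).$$

*Step 2: a bound for one five-point contrast.* Since $A\preceq\Omega$, the vectors $c$ making up $A$ are contrasts, apart from a null set. That is,

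$$\sum_jc_j=\sum_jjc_j=\sum_j(-1)^jc_j=0.$$

Let $j_1<\cdots<j_5$ contain the support of $c$, and put

$$k_c(t)=\sum_jc_j(j-t)_+=\sum_jc_j(t-j)_+.$$

We have $c^T\mathbf y=n^{-1}\sum_jc_j(-1)^j(j-j_3)$, so that

$$(c^T\mathbf y)^2\le\frac4n\sum_{r\ne3}c_{j_r}^2|j_r-j_3|.$$

Write $\alpha=j_4-j_3\ge1$, $\alpha'=j_5-j_4\ge1$, $u=k_c(j_4)$, and $v=k_c(j_3)$. The function $k_c$ is linear between the $j_r$ and vanishes at $j_5$. Hence

$$6\int_{j_3}^{j_5}k_c^2\ge\alpha(u^2+v^2)+\alpha'u^2,\qquad c_{j_5}=\frac u{\alpha'},\qquad c_{j_4}+c_{j_5}=\frac{v-u}\alpha.$$

Thus $|c_{j_5}|\le|u|$ and $|c_{j_4}|\le2|u|+|v|$, and the terms with $r=4,5$ are at most $C\int k_c^2$. The terms with $r=1,2$ are symmetric. We conclude that

$$(c^T\mathbf y)^2\le\frac Cn\int_0^nk_c^2. \tag{A.2}$$

*Step 3: summing over the contrasts.* For $l\ge1$, let

$$f_l(t)=\Big(\frac n{\pi l}\Big)^2\sqrt{\frac2n}\,\sin\frac{\pi lt}n,\qquad\mathbf f_l=(f_l(1),\ldots,f_l(n))^T.$$

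The functions $f_l''$ form an orthonormal basis of $L^2(0,n)$, and Taylor's formula gives $c^T\mathbf f_l=\int_0^nk_cf_l''$. By (A.2) and Parseval's identity,

$$\mathbf y^TA\mathbf y\le\frac Cn\sum_l\mathbf f_l^TA\mathbf f_l\le\frac Cn\sum_l\mathbf f_l^T\Omega\mathbf f_l.$$

Since $\Omega\preceq CI$, the terms with $l>n$ in the last sum total at most $C\sum_{l>n}(n/l)^4\le Cn$.

For $l\le n$, fix a smooth, compactly supported $\chi$ equal to one on $[-1,1]$. The function $f_l(x_1)\chi(x_1/n)\chi(lx_2/n)$ interpolates $\mathbf f_l$. Its second derivatives are at most $Cn^{-1/2}$, and its support has area at most $Cn^2/l$. Hence $\mathbf f_l^T\Omega\mathbf f_l\le Cn/l$. Summing gives $\mathbf y^TA\mathbf y\le C\log n$. ∎

### A.4. Networks of slopes

A *$k$-flat carried by* a set $U$ of observations is an affine subspace $L(\mathbf y)=V+b(\mathbf y)$ of $\mathbb R^d$. Here $V$ is a fixed subspace of dimension $k$, and $b$ is a linear function of $(Y_i)_{i\in U}$.

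A *network* is a finite graph with edge weights $w_{uv}\ge0$ that do not depend on $\mathbf y$. Each vertex $u$ is either free or constrained to a flat $L_u(\mathbf y)$. The energy of the network is

$$\mathcal E(\mathbf y)=\min\sum_{\{u,v\}}w_{uv}|g_u-g_v|^2,$$

where the minimum is over $g_u\in\mathbb R^d$ with $g_u\in L_u(\mathbf y)$ at the constrained vertices.

**Lemma 3.** *The free vertices of a network can be removed without changing its energy. In the new network, two vertices are adjacent only if they were joined by a path whose interior vertices were all free.*

*Proof.* If a free vertex has neighbors $u$ with weights $w_u$, then

$$\min_g\sum_uw_u|g-g_u|^2=\sum_{\{u,v\}}\frac{w_uw_v}{\sum_zw_z}|g_u-g_v|^2.$$

Replace the vertex by the edges on the right, or delete it if its total weight is zero. Repeat for each free vertex. ∎

**Lemma 4.** *Let $L$ and $L'$ be $k$-flats carried by $U$ and $U'$, with $k\ge1$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto them. There is a function*

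$$\phi(g)=|\rho(\mathbf y)|^2+\sum_{r=1}^ks_r\,\mathrm{dist}(g,L_r)^2$$

*such that*

$$\phi(g)=\mathrm{dist}(g,L')^2\quad\text{for }g\in L,\qquad|\Pi g-\Pi'g|^2\le\phi(g)\quad\text{for all }g\in\mathbb R^d. \tag{A.3}$$

*Here the $s_r\ge0$ do not depend on $\mathbf y$, the $L_r$ are $(k-1)$-flats carried by $U\cup U'$, and the vector $\rho$ is linear in $(Y_i)_{i\in U\cup U'}$.*

*Proof.* Let $V$ and $V'$ be the direction spaces, with orthogonal projections $P$ and $P'$. Choose $g_0\in L$ nearest to $L'$. This is a least squares problem, so $g_0$ can be chosen linear in $(Y_i)_{i\in U\cup U'}$. Put $\rho=g_0-\Pi'g_0$. By the minimality of $g_0$,

$$\mathrm{dist}(g_0+v,L')^2=|\rho|^2+|(I-P')v|^2,\qquad v\in V.$$

Diagonalize the last quadratic form in an orthonormal basis $v_1,\ldots,v_k$ of $V$, with eigenvalues $s_r$. Let $L_r=g_0+(V\cap v_r^\perp)$. Since $\mathrm{dist}(g,L_r)^2=|g-\Pi g|^2+\{v_r^T(g-g_0)\}^2$, we obtain

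$$\phi(g)=\mathrm{dist}(\Pi g,L')^2+\Big(\sum_rs_r\Big)|g-\Pi g|^2. \tag{A.4}$$

This proves the first part of (A.3). For the second, write

$$\Pi g-\Pi'g=(\Pi g-\Pi'\Pi g)-P'(I-P)(g-\Pi g).$$

The first term is orthogonal to $V'$ and has length $\mathrm{dist}(\Pi g,L')$. The second lies in $V'$. Because $V$ and $V'$ have the same dimension, the squared Frobenius norm of $P'(I-P)$ is

$$k-\mathrm{tr}(PP')=\mathrm{tr}\{P(I-P')\}=\sum_rs_r.$$

Pythagoras' theorem and (A.4) complete the proof. ∎

**Lemma 5.** *Suppose that every vertex of a network is constrained to a $k$-flat, with $k\ge1$. Orient each edge as $(u,v)$, and let $\phi_{uv}$ be given by Lemma 4 for $L_u$ and $L_v$. Define*

$$\mathcal E'(\mathbf y)=\min\sum_{(u,v)}w_{uv}\{|g_u-g_v|^2+\phi_{uv}(g_u)\},$$

*where all the $g_u$ are now free. Then $\mathcal E/2\le\mathcal E'\le2\mathcal E$.*

*Proof.* If $g$ satisfies the constraints, then $\phi_{uv}(g_u)=\mathrm{dist}(g_u,L_v)^2\le|g_u-g_v|^2$. This gives the upper bound. For arbitrary $g$, the projections $\Pi_ug_u$ satisfy the constraints, and

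$$|\Pi_ug_u-\Pi_vg_v|^2\le2|\Pi_ug_u-\Pi_vg_u|^2+2|g_u-g_v|^2\le2\phi_{uv}(g_u)+2|g_u-g_v|^2.$$

This gives the lower bound. ∎

The form $\mathcal E'$ equals $\sum w_{uv}|\rho_{uv}|^2$ plus the energy of a new network. In that network the old vertices are free. For each edge $(u,v)$ and each $r$, a new vertex constrained to $L_r$ is attached to $u$ with weight $w_{uv}s_r$. Applying Lemma 3 then leaves a network in which every vertex is constrained to a $(k-1)$-flat. We call these two steps a *round*.

### A.5. From the thin plate penalty to a network

For distinct observations $a$ and $b$, let

$$L_{ab}=\{g\in\mathbb R^d:g^T(X_a-X_b)=Y_a-Y_b\}.$$

This is a $(d-1)$-flat carried by $\{a,b\}$.

**Lemma 6.** *Under the conditions of Theorem 3, there is a network with $\mathcal E(\mathbf y)\asymp\mathbf y^T\Omega\mathbf y$ in which every vertex is constrained to some $L_{ab}$, and the pairs $\{a,b\}$ of adjacent vertices share an observation.*

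*Proof. Cells.* We use the standard Calderón–Zygmund decomposition. Start from a cube $Q^0$ with the design in its interior. Bisect a cube $Q$ into $2^d$ cubes whenever $3Q$ contains at least two design points. The process stops, and we call the final cubes cells. For a cell $Q$ with parent $Q^+$, the cube $3Q$ contains at most one design point, while $7Q\supset3Q^+$ contains at least two.

The sides of touching cells differ by a factor of at most two. Indeed, if $Q'$ touches $Q$ and $\delta_{Q'}\le\delta_Q/4$, then $3(Q')^+\subset3Q$, which is impossible. It follows that each cell touches a bounded number of others, and that $1.1Q$ meets only cells that touch $Q$. Hence there is a smooth partition of unity $\{\theta_Q\}$ on $Q^0$, with $\theta_Q$ supported in $1.1Q$ and $|D^j\theta_Q|\le C\delta_Q^{-j}$ for $j\le2$.

*Anchors.* For $\delta=\delta_{Q^0},\delta_{Q^0}/2,\ldots$, choose increasing subsets $N_\delta$ of the design. Each is to be maximal among subsets whose points are at least $\delta/2$ apart in the maximum norm. Every design point is then within $\delta/2$ of $N_\delta$.

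Give each cell an anchor $a(Q)$ with $X_{a(Q)}\in N_{\delta_Q}\cap8Q$. One exists because $7Q$ contains a design point. If $2Q$ contains a design point, choose that point as the anchor. This is allowed, since all other design points lie outside $3Q$, and so it belongs to $N_{\delta_Q}$ by maximality.

If touching cells $Q$ and $Q'$ have different anchors $a$ and $b$, then both anchors lie in $N_{\delta_Q/2}$. Therefore

$$|X_a-X_b|\ge\delta_Q/4,\qquad X_a,X_b\in20Q. \tag{A.5}$$

*The network.* Each cell is a free vertex. For touching cells $Q$ and $Q'$, let $\delta$ be the smaller side. If their anchors agree, join them by an edge of weight $\delta^{d-2}$. If their anchors are $a\ne b$, create a vertex $e$ constrained to $L_{ab}$, and join it to both $Q$ and $Q'$ with weight $\delta^{d-2}$.

The anchor is constant along any path of free vertices. After Lemma 3 is applied, adjacent vertices therefore share an observation. It remains to compare the energy with $\mathbf y^T\Omega\mathbf y$, and we do so before removing the free vertices.

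*From slopes to a function.* Given $g$ satisfying the constraints, put

$$P_Q(x)=Y_{a(Q)}+g_Q^T(x-X_{a(Q)}),\qquad F=\sum_Q\theta_QP_Q.$$

If $\theta_Q(X_i)\ne0$, then $a(Q)=i$. Hence $F$ interpolates $\mathbf y$.

For touching cells with a common anchor $a$, we have $P_Q-P_{Q'}=(g_Q-g_{Q'})^T(x-X_a)$. For different anchors $a$ and $b$, the constraint on $g_e$ gives

$$P_Q-P_{Q'}=(g_Q-g_e)^T(x-X_a)+(g_e-g_{Q'})^T(x-X_b).$$

On $Q$ we have $F=P_Q+\sum_{Q'}\theta_{Q'}(P_{Q'}-P_Q)$, where the sum is over cells touching $Q$. All the anchors involved are within $C\delta_Q$ of $Q$. Thus $\int_Q|D^2F|^2$ is at most $C\delta_Q^{d-2}$ times the sum of $|g_u-g_v|^2$ over the edges created for the pairs $\{Q,Q'\}$. Summing over $Q$ and using (F2) gives $\mathbf y^T\Omega\mathbf y\le C\mathcal E(\mathbf y)$.

*From a function to slopes.* Let $F$ interpolate $\mathbf y$. Take $r=7/4$, and let $u_Q^r$ be the average of $|D^2F|^r$ over $20Q$. By (F1), there is an affine $\ell_Q$ with $|F-\ell_Q|\le C\delta_Q^2u_Q$ on $20Q$. Put $g_Q=\nabla\ell_Q$.

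For touching cells, the affine function $\ell_Q-\ell_{Q'}$ is bounded by $C\delta_Q^2(u_Q+u_{Q'})$ on $Q$. Hence

$$|g_Q-g_{Q'}|\le C\delta_Q(u_Q+u_{Q'}).$$

If the anchors are $a\ne b$, let $g_e$ be the projection of $g_Q$ onto $L_{ab}$. By (A.5),

$$|g_Q-g_e|=\frac{|(F-\ell_Q)(X_a)-(F-\ell_Q)(X_b)|}{|X_a-X_b|}\le C\delta_Qu_Q.$$

Finally, $u_Q^r\le M(|D^2F|^r)(x)$ for every $x\in Q$, and the cells have disjoint interiors. By (F3),

$$\mathcal E(\mathbf y)\le C\sum_Q\delta_Q^du_Q^2\le C\int\{M(|D^2F|^r)\}^{2/r}\le CJ(F).$$

Minimizing over $F$ completes the proof. ∎

### A.6. Proofs of Theorem 3, Corollary 1, and Theorem 4

*Proof of Theorem 3.* First let $B=\Omega$. Apply $d-1$ rounds to the network of Lemma 6. By Lemma 5, each round changes the total form by a factor of at most two.

Adjacent pairs in the initial network share an observation. The vectors $\rho$ and the new flats of the first round therefore involve at most three observations. If $d=3$, those of the second round involve at most six.

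After the last round every flat is a single point, which is a linear function of at most three observations if $d=2$ and at most six if $d=3$. The energy of the final network is the weighted sum of squared differences between these points. Adding the terms $w_{uv}|\rho_{uv}|^2$ from all rounds gives a form within an absolute factor of $\Omega$. It is a six-point form if $d=2$ and a twelve-point form if $d=3$.

To identify this form when $d=2$, consider an initial edge between the lines $L_{ab}$ and $L_{ab'}$. If $b=b'$, then $\phi=0$. Otherwise let $T=\{a,b,b'\}$.

- If $T$ is noncollinear, the lines meet at $\hat\beta_T$. Then $\rho=0$ and the new flat is $\{\hat\beta_T\}$.
- If $T$ is collinear, the lines are parallel and $s_1=0$. Then $|\rho|$ is the absolute difference of two slopes along $T$, so $|\rho|^2$ is a multiple of $RSS_T$.

The form is therefore of type (4.1). Multiplying it by an absolute constant gives $A\preceq\Omega\preceq CA$.

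For $B=I-S_\lambda$, apply this result to each $\Omega_U$ in Lemma 2, and add the forms with weights $\lambda\pi_U$. This preserves both the type (4.1) and the number of observations per term, and completes (a).

For (b), apply (F4) to the form obtained. Each remaining vector $c_j$ is a contrast, since $c_jc_j^T\preceq B$ and $B\mathbf X=0$. ∎

*Proof of Corollary 1.* We have $I+\lambda A\preceq I+\lambda\Omega\preceq C(I+\lambda A)$. Taking inverses gives the first part of (a). The second follows by comparing (2.2) with the same minimum for $A$. For (b), equation (2.3) gives $Z^TAZ\preceq(Z^TGZ)^{-1}\preceq CZ^TAZ$. ∎

*Proof of Theorem 4.* After rescaling space and the field, we may assume that the reproducing kernel norm is

$$\|F\|^2=\int(F^2+2|\nabla F|^2+|D^2F|^2).$$

With the convention of Lemma 2 when $\lambda=0$,

$$\mathbf y^T(\Sigma+\lambda I)^{-1}\mathbf y=\min_F\Big[\|F\|^2+\lambda^{-1}\sum_i\{Y_i-F(X_i)\}^2\Big]. \tag{A.6}$$

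Choose a cube $Q$ that contains the design and is tiled by unit cubes, none of whose vertices is a design point. On a unit cube, the squared $H^2$ norm is equivalent to $\int|D^2F|^2$ plus the sum of $F^2$ over the vertices. This follows from the Sobolev and Poincaré inequalities, because an affine function is determined by its values at the vertices. Summing over the unit cubes gives

$$\|F\|_{H^2(Q)}^2\asymp\int_Q|D^2F|^2+\sum_zF(z)^2,$$

where $z$ runs over all the vertices. By the two parts of (F2), the form (A.6) is within an absolute factor of

$$\min_F\Big[J(F)+\sum_zF(z)^2+\lambda^{-1}\sum_i\{Y_i-F(X_i)\}^2\Big].$$

This is the left side of (A.1) for the design enlarged by the vertices, with response zero at each vertex. The enlarged design satisfies Condition (A). By Lemma 2 and Theorem 3, its form is within an absolute factor of a six-point form if $d=2$, and of a twelve-point form if $d=3$. Setting the added responses to zero does not increase the number of observations in any term. An application of (F4) completes the proof. ∎
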